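# SPaRe: An Inverse-Square Law for Token-Level Search in Multi-Turn RL

Claude

*Autonomous unpublished manuscript*

**Abstract:** A language agent can choose among complete utterances, or it can choose token by token. The analysis of ArCHer favors the utterance level because token-level critics accumulate more estimation error. We ask what advantage remains when there is no estimation error. We compare best-of-$k$ reranking of utterances with a token-level beam that has perfect critics but extends only $b$ prefixes at a time. When both draw $k$ tokens per position and $k$ is large, the beam's worst-case loss over $H$ turns is $\widetilde\Theta(\min\{1,\sqrt H/b^2\})$, **regardless of the utterance length**. With a fraction $\delta$ of extra draws, width $\widetilde\Theta(\delta^{-1/2})$ is necessary and sufficient to make the loss negligible. The upper bounds come from a new pruning rule, **S**parse **P**refix **Re**weighting (**SPaRe**), which tracks $N$ reward levels with $\widetilde O(\sqrt N)$ prefixes and does not accumulate error across tokens. We also determine the sampling overhead of every fixed width, up to a factor depending only on the width.

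## 1 Introduction

Zhou et al. (2024) model a language agent at two time scales: utterances, and the tokens within an utterance. Their theory compares the estimation errors of critics at the two scales. The scales also differ in when the agent must commit. Their utterance-level baseline, CHAI (Verma et al., 2022), carries $k$ candidates to the end of a turn before it discards any, which they found expensive already at $k=5$. A token-level critic lets the agent discard unfinished candidates and concentrate its draws on a few prefixes.

How many unfinished utterances must an agent keep to do as well as one that keeps all $k$?

For a single turn with binary reward, one suffices (Lemma 4(i)). Multi-turn scores are not binary, because the score of an utterance is a Q-value. Prefixes then complement each other: one offers a reliable fallback, and another offers a small chance of a much better outcome. Every pruning step can destroy some of this variety. With $L$ tokens per utterance there are $HL$ such steps, so one might expect the loss to grow with $L$.

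We show that it does not, and that it falls as the inverse *square* of the width. Our key tool is a potential function with two properties. It is concave in the distribution of the best final score, so drawing more tokens cannot increase it on average. As a function of the allocation of draws, it curves downward in all but a few directions, so it has a sparse minimizer. Pruning to that minimizer is free and can be repeated at every token. Tasks with two-token utterances show that the resulting rates are optimal up to logarithms.

## 2 Related Work

**Reranking and guided decoding.** The best-of-$k$ Bellman backup is that of EMaQ (Ghasemipour et al., 2021) and CHAI. ILQL (Snell et al., 2023) and controlled decoding (Mudgal et al., 2024) steer generation with critics on prefixes. Mudgal et al. compare blockwise selection with best-of-$k$ experimentally.

**Theory of search with process critics.** Rohatgi et al. (2025) and Golowich et al. (2026) study sampling from a reward-tilted distribution under coverage assumptions. Golowich et al. also report that sampling error does not explain the accuracy of particle methods relative to best-of-$k$. He et al. (2026) analyze beam search under an alignment condition between prefix likelihood and reward. Dalal et al. (2026) study how critic noise limits the useful width. We compare expected returns directly, with exact critics and no coverage or alignment assumption. We know of no earlier bounds on this worst-case trade-off between width and draws.

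**Expected maxima and sparse measures.** Kleinberg and Raghu (2015), Sekar et al. (2016) and Mehta et al. (2020) give approximation algorithms for selecting random variables with a large expected maximum. They consider a single round of selection. Our lower bounds build on the tension between safe and risky items found in that literature.

Carathéodory recombination (Litterer and Lyons, 2012) preserves $N$ linear statistics with $N+1$ atoms, and it is the starting point of our pruning argument. Used directly, it gives width $\widetilde O(1/\delta)$. Our second-order argument reduces this to the optimal $\widetilde O(\delta^{-1/2})$. For fixed widths we also use the expectiles of IQL (Kostrikov et al., 2022), an inequality for conditional expectiles (cf. Bellini et al., 2018), and a threshold rule in the style of Samuel-Cahn (1984).

## 3 Sparse Prefix Reweighting (SPaRe)

### 3.1 Decoding in the Hierarchical MDP

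A *task* has $H$ turns, and its state $s$ is the interaction history. In each turn the agent plays an utterance of $L$ tokens, padded if necessary, and the environment replies. A frozen autoregressive actor $\mu$ proposes tokens. The vocabulary and the set of histories are finite but arbitrarily large. The return is a function of the final history with values in $[0,1]$. After normalization, this covers per-turn and discounted rewards.

**Utterance-level reranking.** The agent draws $k$ independent utterances from $\mu$ and plays one. By backward induction, its optimal values satisfy
$$Q^k(s,a)=\mathbb E[V^k(s')\mid s,a],\qquad V^k(s)=\mathbb E\max_{j\le k}Q^k(s,a_j),$$
where $V^k$ equals the return on final histories. We write $U_k$ for its optimal expected return.

**Token-level search.** A *$(b,m)$-beam* starts each turn with the empty prefix. At each of the $L$ positions, it selects at most $b$ of its prefixes and divides between $1$ and $m$ draws among them. These next tokens are drawn from $\mu$ independently and in one batch, and the extensions become the new prefixes. After position $L$, the beam plays one of the utterances it holds.

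The beam's decisions may use complete knowledge of the task. We write $T_{b,m}$ for its optimal expected return. Utterance-level reranking is a particular $(k,k)$-beam.

### 3.2 Preliminaries: Scores and Levels

Within a turn, fix a score $X$ mapping utterances to $[0,1]$. In the algorithm, $X=Q^k(s,\cdot)$. Let $F$ be the distribution function of $X$ under $\mu$. For real $\kappa\ge1$, let $M_\kappa$ have distribution function $F^\kappa$, so that $M_k$ is the best of $k$ scores. Logarithms are natural.

SPaRe has three parameters: a total weight $\kappa\ge1$, an integer $n\ge1$, and a tolerance $\eta=2^{-J}$ with integer $J\ge1$.

Let $v$ be a median of $M_\kappa$. The points $v$ and $v\pm2^j\eta$, for $0\le j\le J$, divide $[v-1,v+1]$ into $2J+2$ *shells*. Divide each shell into $n$ equal steps. This gives a grid $x_0<\dots<x_N$ with $N=(2J+2)n$. Put
$$\Delta_i=x_{i+1}-x_i,\qquad \ell(x)=\max\{i:x_i\le x\},\qquad \lambda=\log(N/\eta).$$
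Note that $\sum_i\Delta_i=2$, $\lambda\ge\max\{2,\log(N+1)\}$, and $2J+2\le3\lambda$.

For a prefix $u$, the token-level critic is
$$F_u(i)=\frac\eta\kappa+\Big(1-\frac\eta\kappa\Big)\Pr_\mu[\ell(X)\le i\mid u],\qquad 0\le i\le N.$$
Apart from smoothing, this is ArCHer's token-level baseline with indicator functions as regression targets. For prefixes $u_j$ with weights $w_j\ge0$ summing to $\kappa$, define
$$G_i(w)=\prod_jF_{u_j}(i)^{w_j}.$$
For integer weights, $G(w)$ is the smoothed distribution function of the best level obtained by completing each $u_j$ independently $w_j$ times.

### 3.3 The Potential

We want to minimize the area under $G$. We measure this area with a nonlinear quadrature rule. For $0<y\le y'$, let
$$\phi(y,y')=y'\Big[1-\chi\Big(1-\frac y{y'}\Big)\Big],\qquad \chi(p)=\frac1\lambda\int_0^p\log(1+Nq)\,dq,$$
and set
$$\Phi(G)=\sum_{i=0}^{N-1}\Delta_i\,\phi(G_i,G_{i+1}).$$
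Since $\phi(y,y')$ lies between $y$ and $y'$, the nonlinearity costs at most a shift of one level. Its curvature is what makes the minimizers sparse.

We also allow the potential to give up on the lowest levels. For a cutoff $t\in\{0,\dots,N\}$, let $G^{(t)}_i=G_{\max(i,t)}$ and
$$\Psi_t(G)=\Phi(G^{(t)})+\frac{2\eta(N-t)}N,\qquad \Psi(G)=\min_t\Psi_t(G).$$

### 3.4 Framework Summary

**Algorithm 1 (SPaRe, one turn).** Start with the empty prefix, carrying weight $\kappa$. Repeat the following two steps $L$ times.

1. **Prune.** Among all weightings of the current prefixes with total $\kappa$, choose a minimizer of $\Psi(G(w))$ with smallest support. Discard the prefixes of weight zero.
2. **Expand.** Draw $\lceil w_j\rceil$ next tokens for each remaining $u_j$. Give each extension weight $w_j/\lceil w_j\rceil$.

Finally, play the utterance with the highest score.

## 4 Theoretical Analysis

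**The price of pruning.** Our main result bounds the worst-case advantage of deciding at the utterance level. Its proof is in Appendix A.

**Theorem 1 (Main Theorem).** *There are absolute constants $C,c>0$ such that the following hold for every $H\ge1$.*

*(a) Let $k\ge1$, $\delta\in(0,1]$ and $\varepsilon\in(0,1/2]$. If*
$$b\ge \frac C{\sqrt\delta}\log^{3/2}\frac H{\delta\varepsilon}\qquad\text{and}\qquad m\ge(1+\delta)k+b,$$
*then $T_{b,m}\ge U_k-\varepsilon$ on every task.*

*(b) If $b\ge2$ and $k\ge b^3$, then on every task*
$$U_k-T_{b,k}\le \frac{C\sqrt H\,\log^3b}{b^2}.$$

*(c) If $b\ge1$ and $k\ge Cb^3$, there is a task with $L=2$ on which*
$$U_k-T_{b,m}\ge c\min\Big\{1,\frac{\sqrt H}{b^2}\Big\}\qquad\text{for all }m\le\Big(1+\frac c{b^2}\Big)k.$$

Parts (b) and (c) say that, at equal and large budgets, loss $\varepsilon$ requires width $\widetilde\Theta(H^{1/4}\varepsilon^{-1/2})$. This width does not grow with $k$, $L$ or the vocabulary. Part (c) also shows that the power $\delta^{-1/2}$ in (a) cannot be improved.

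**Very narrow beams.** Part (a) needs at least polylogarithmic width. To describe fixed widths, let $m^*$ be the least $m$ such that $T_{b,m}\ge U_k-\varepsilon$ on every $H$-turn task. Define the overhead $K_b(H,\varepsilon)=\limsup_{k\to\infty}m^*/k$.

**Theorem 2.** *Fix $b$. For $\varepsilon\le1/10$ and $H/\varepsilon$ sufficiently large,*
$$K_1=\Theta\Big(\frac H\varepsilon\Big),\qquad K_b=\Theta_b\bigg(\Big(\frac{\log(H/\varepsilon)}{\log\log(H/\varepsilon)}\Big)^{1/(b-1)}\bigg)\quad\text{for }b\ge2.$$

Thus committing to one prefix costs a factor linear in the number of turns, and a second prefix reduces that factor exponentially. The proof is in Appendix B.

## 5 Discussion and Conclusion

Deciding at the utterance level has a worst-case advantage that survives perfect critics. It grows with the number of turns, is independent of the utterance length, and decays quadratically with the number of prefixes kept.

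Our results concern the number of draws and of retained prefixes. We assume exact critics, report no experiments, and do not bound the running time of the minimization in Algorithm 1. The lower bounds apply to beams that draw each position in one batch. Closing the factor $\log^3b$ in Theorem 1, treating $k\ll b^3$ sharply, and allowing critic error remain open.

## References

- Bellini, Bignozzi and Puccetti (2018). Conditional expectiles, time consistency and mixture convexity properties. *Insurance: Mathematics and Economics*.
- Dalal, Hallak, Chechik and Ziser (2026). More test-time compute can hurt: Overestimation bias in LLM beam search. arXiv:2603.15377.
- Ghasemipour, Schuurmans and Gu (2021). EMaQ: Expected-max Q-learning operator for simple yet effective offline and online RL. *ICML*.
- Golowich et al. (2026). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.
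- He, Huang, Cheng, Chen and Liang (2026). Provable test-time scaling for beam search in LLM reasoning. arXiv:2609.38672.
- Kleinberg and Raghu (2015). Team performance with test scores. *EC*.
- Kostrikov, Nair and Levine (2022). Offline reinforcement learning with implicit Q-learning. *ICLR*.
- Litterer and Lyons (2012). High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability*.
- Mehta, Nadav, Psomas and Rubinstein (2020). Hitting the high notes: Subset selection for maximizing expected order statistics. arXiv:2012.07935.
- Mudgal et al. (2024). Controlled decoding from language models. *ICML*.
- Rohatgi et al. (2025). Taming imperfect process verifiers: A sampling perspective on backtracking. Preprint.
- Samuel-Cahn (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*.
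- Sekar, Vojnovic and Yun (2016). A test score based approach to stochastic submodular optimization. arXiv:1605.07172.
- Snell, Kostrikov, Su, Yang and Levine (2023). Offline RL for natural language generation with implicit language Q learning. *ICLR*.
- Verma, Fu, Yang and Levine (2022). CHAI: A chatbot AI for task-oriented dialogue with offline reinforcement learning. *NAACL*.
- Zhou, Zanette, Pan, Levine and Kumar (2024). ArCHer: Training language model agents via hierarchical multi-turn RL. arXiv:2402.19446.

# Appendices

## A Proof of Main Theorem

The proof uses two technical lemmas from Appendix C.

### A.1 The Expansion Step

**Lemma 1.** *On the cone $\{0<G_0\le\dots\le G_N\}$, the function $\Psi$ is concave and coordinatewise nondecreasing, and*
$$\sum_i\Delta_iG_i\le\Psi(G)\le\sum_i\Delta_iG_{i+1}+2\eta.\tag{1}$$
*An expansion step does not increase $\Psi$ in conditional expectation.*

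*Proof.* On $[0,1]$, the function $\chi$ is convex, $0\le\chi'\le1$, and $\chi(p)\le p$. The function $\phi$ is the perspective of a concave function, so it is concave and homogeneous of degree one. With $p=1-y/y'$,
$$\partial_1\phi=\chi'(p)\ge0,\qquad \partial_2\phi=1-\chi(p)-(1-p)\chi'(p)\ge0.$$
Since $\phi(y,y)=y$, it follows that $y\le\phi(y,y')\le y'$.

The map $G\mapsto G^{(t)}$ is linear and monotone. Hence every $\Psi_t$, and their minimum, is concave and nondecreasing. Since $G^{(t)}\ge G$, we have $\Phi\le\Psi\le\Psi_0=\Phi+2\eta$, which gives (1).

If $u'$ is a random one-token extension of $u$, then $\mathbb EF_{u'}(i)=F_u(i)$. For $\alpha\in(0,1]$, Jensen's inequality gives $\mathbb EF_{u'}(i)^\alpha\le F_u(i)^\alpha$. The extensions are independent and have weights at most one, so the new vector $G'$ satisfies $\mathbb EG'\le G$. Therefore $\mathbb E\Psi(G')\le\Psi(\mathbb EG')\le\Psi(G)$. ∎

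### A.2 The Pruning Step

**Lemma 2.** *For any finite list of prefixes, $w\mapsto\Psi(G(w))$ has a minimizer on $\{w\ge0:\sum_jw_j=\kappa\}$ with $O(\sqrt n\,\lambda^{3/2})$ nonzero coordinates.*

*Proof.* Minimizers exist by compactness. Choose one, $w$, with smallest support. Write $G=G(w)$ and let $t$ attain $\Psi(G)=\Psi_t(G)$. If $t=N$, then $\Psi_t(G(w))$ is constant in $w$ because $G_N=1$, and one prefix suffices. Assume $t<N$.

*Step 1: the cutoff bounds the range of $\log G$.* The sums $\Phi(G^{(t+1)})$ and $\Phi(G^{(t)})$ differ only in the terms $i\le t$. Each such term increases by at most $\Delta_iG_{t+1}$. Hence
$$0\le\Psi_{t+1}(G)-\Psi_t(G)\le2G_{t+1}-2\eta/N,$$
so $G_{t+1}\ge e^{-\lambda}$. For $t<i<N$, put
$$\omega_i=\log(G_{i+1}/G_i)+1/N.$$
Then $\sum_i\omega_i\le\lambda+1\le2\lambda$.

*Step 2: pin a few levels.* Let
$$r=\lceil\sqrt{n/\lambda}\,\rceil,\qquad W=\frac1{2r\lambda}\le\frac14,\qquad S_i=\sum_{t<j<i}\omega_j.$$
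Among the indices $t,\dots,N$, call the following *pinned*:

- the indices $t$ and $t+1$;
- the endpoints of shells, which include $N$, and the multiples of $r$;
- both $i$ and $i+1$, whenever $\lfloor S_{i+1}/W\rfloor>\lfloor S_i/W\rfloor$.

The number $P$ of pinned indices is
$$P=O(\lambda+N/r+\lambda/W)=O(n\lambda/r+r\lambda^2).$$
If $n\ge\lambda$, this is $O(\sqrt n\,\lambda^{3/2})$. If $n<\lambda$, the same bound follows from $P\le N+1\le4n\lambda$.

Call $[i_0,i_1]$ a *block* if $i_0$ and $i_1$ are consecutive pinned indices with $i_1\ge i_0+2$. By construction, a block has at most $r$ steps, they have a common length $\Delta$, and $\sum_{i_0\le i<i_1}\omega_i\le W$.

*Step 3: find a direction that fixes the pinned levels.* Suppose the support of $w$ has size greater than $P+1$. By dimension counting, there is a vector $z\ne0$ on that support with $\sum_jz_j=0$ such that
$$d_i:=\sum_jz_j\log F_{u_j}(i)$$
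vanishes at every pinned index. The weights $w+\theta z$ are feasible for small $|\theta|$, and $G_i(w+\theta z)=G_ie^{\theta d_i}$.

If $d_i=0$ for all $i\ge t$, then $\Psi_t$ is constant along this line. We could move until a weight vanishes, contradicting the choice of $w$. So $d$ is nonzero somewhere inside a block.

*Step 4: this direction has negative curvature.* For $t<i<N$, let $p_i=1-G_i/G_{i+1}$. The formula for $\phi$ is smooth across the diagonal. Differentiating twice at $\theta=0$ gives
$$\frac{d^2}{d\theta^2}\phi\big(G_ie^{\theta d_i},G_{i+1}e^{\theta d_{i+1}}\big)
=G_i\,\partial_1\phi\;d_i^2+G_{i+1}\,\partial_2\phi\;d_{i+1}^2-\chi''(p_i)\frac{G_i^2}{G_{i+1}}(d_{i+1}-d_i)^2.\tag{2}$$

Fix a block $[i_0,i_1]$ and let $D$ be the maximum of $|d_i|$ on it. Both partial derivatives are nonnegative, and Euler's identity gives $G_i\partial_1\phi+G_{i+1}\partial_2\phi=\phi\le G_{i_1}$. So the first two terms of (2) total at most $G_{i_1}D^2$.

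For the last term, we have
$$\chi''(p_i)=\frac1{\lambda(p_i+1/N)}\ge\frac1{\lambda\omega_i},\qquad \frac{G_i^2}{G_{i+1}}\ge e^{-2W}G_{i_1}\ge\frac{G_{i_1}}2.$$
Since $d$ vanishes at both ends of the block, Cauchy–Schwarz gives
$$4D^2\le\Big(\sum_{i_0\le i<i_1}|d_{i+1}-d_i|\Big)^2\le W\sum_{i_0\le i<i_1}\frac{(d_{i+1}-d_i)^2}{\omega_i}.$$
The block's contribution to the second derivative of $\Psi_t$ is therefore at most
$$\Delta\,G_{i_1}D^2\Big(r-\frac2{\lambda W}\Big)=-3r\Delta\,G_{i_1}D^2.$$

Terms outside the blocks depend only on pinned coordinates and are constant. Some block has $D>0$, so the second derivative is strictly negative. This contradicts the minimality of $w$. Hence the support has size at most $P+1$. ∎

### A.3 Upper Bounds

**Lemma 3 (Guarantee of SPaRe).** *Algorithm 1 is a $(b_0,\lfloor\kappa+b_0\rfloor)$-beam with $b_0=O(\sqrt n\,\lambda^{3/2})$. The score $Y$ of its output satisfies*
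$$\mathbb EY\ge\mathbb EM_\kappa-\frac3n\,\mathbb E|M_\kappa-v|-7\eta.$$

*Proof.* Lemma 2 bounds the width, and $\sum_j\lceil w_j\rceil\le\kappa+b_0$. Pruning does not increase $\Psi$, because the current weights are feasible. By Lemma 1, $\mathbb E\Psi_{\rm final}\le\Psi_{\rm initial}$.

At the end, $G_i=1$ for all $i\ge\ell(Y)$. By (1),
$$\Psi_{\rm final}\ge x_N-x_{\ell(Y)}\ge x_N-Y.$$

At the start, $G_i\le\Pr[\ell(M_\kappa)\le i]+\eta$, since $y\mapsto y^\kappa$ is $\kappa$-Lipschitz on $[0,1]$. By (1),
$$\Psi_{\rm initial}\le x_N-\mathbb E\,x_{\max(\ell(M_\kappa)-1,\,0)}+4\eta.$$
A grid step containing $x$ has length at most $(|x-v|+\eta)/n$, and adjacent steps differ in length by a factor of at most two. Thus
$$x-x_{\max(\ell(x)-1,\,0)}\le3(|x-v|+\eta)/n.$$
Combining these bounds proves the lemma. ∎

**Proof of Theorem 1(a).** Take $\kappa=(1+\delta)k$ and $n=\lceil12/\delta\rceil$. Let $\eta$ be the largest power of two not exceeding $\varepsilon/(7H)$. Then $\lambda=O(\log(H/\delta\varepsilon))$, so $b_0\le b$ when $C$ is large.

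Put $\alpha=\delta/(1+\delta)\ge\delta/2$. For $y\in(0,1]$,
$$y^{1-\alpha}-y\ge\alpha y\log(1/y)\ge\alpha y(1-y)\ge\frac\delta4\min\{y,1-y\}.$$
Apply this to $y=F(x)^\kappa$ and integrate over $x\in[0,1]$. Since $v$ is a median of $M_\kappa$,
$$\mathbb EM_\kappa-\mathbb EM_k\ge\frac\delta4\,\mathbb E|M_\kappa-v|.$$
Lemma 3 now gives $\mathbb EY\ge\mathbb EM_k-\varepsilon/H$.

At each state $s$, run SPaRe with $X=Q^k(s,\cdot)$. Then $\mathbb E[V^k(s')\mid s]\ge V^k(s)-\varepsilon/H$. Summing over the $H$ turns proves (a). ∎

**Proof of Theorem 1(b).** We may assume that $b$ exceeds an absolute constant and that $H\le b^4$. Otherwise the claimed bound exceeds one for large $C$. Set
$$\varepsilon=b^{-2},\qquad \delta=\frac{C_1\log^3b}{b^2}\le1,\qquad k'=\Big\lfloor\frac{k-b}{1+\delta}\Big\rfloor.$$
Then $\log(H/\delta\varepsilon)\le8\log b$. For a large absolute constant $C_1$, part (a) applies and gives $T_{b,k}\ge U_{k'}-b^{-2}$. Since $k\ge b^3$, we have $k/k'-1=O(\delta+b/k)=O(\delta)$. Lemma 5 gives $U_k-U_{k'}=O(\delta\sqrt H)$. ∎

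### A.4 Lower Bound

**Proof of Theorem 1(c).** We first build a single turn. Let $n=4b$, and for $i,j\in\{1,\dots,n\}$ put
$$\Lambda_j=\frac{n-j+1}n,\qquad a_i=\frac1n\sum_{j\le i}e^{-\Lambda_j}\in\Big[\frac1{en},1\Big],\qquad A=\frac1n\sum_ia_i\le1.$$
The first token is $i$ with probability $a_i/(nA)$. The second token is then a success with probability
$$p_i=\frac A{ka_i}\le \frac{en}k<1.$$
A success scores $i/n$, and a failure scores zero. Each positive score has probability $1/(nk)$, so $\Pr[X\ge j/n]=\Lambda_j/k$ and
$$\mathbb EM_k\ge1-\frac1n\sum_je^{-\Lambda_j}.\tag{3}$$

Condition on a beam's allocation at the second position. It gives $m_i$ draws to first token $i$, where $\sum_im_i\le m$ and at most $b$ of the $m_i$ are nonzero. Put $z_i=-m_i\log(1-p_i)$ and $Z_j=\sum_{i\ge j}z_i$. The beam's expected score is at most $1-\frac1n\sum_je^{-Z_j}$.

Let $\psi(y)=e^{-y}-1+y\ge0$. By (3), the beam falls short of $\mathbb EM_k$ by at least
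$$\frac1n\sum_j\big(e^{-Z_j}-e^{-\Lambda_j}\big)=\frac1n\sum_je^{-\Lambda_j}\psi(Z_j-\Lambda_j)-\Big(\sum_ia_iz_i-A\Big).\tag{4}$$

At least $b$ of the $2b$ odd indices $j$ have $z_j=0$. For each of them, $Z_j=Z_{j+1}$ while $\Lambda_j-\Lambda_{j+1}=1/n$. Hence one of $|Z_j-\Lambda_j|$ and $|Z_{j+1}-\Lambda_{j+1}|$ is at least $1/(2n)$. The function $\psi$ increases away from zero on each side, and $\psi(y)\ge y^2/3$ on $[-1,1]$. So the first term on the right of (4) is at least
$$\frac1{en}\cdot\frac b{12n^2}\ge\frac1{2100\,b^2}.$$

For the second term, $z_i\le m_ip_i/(1-en/k)$ gives
$$\sum_ia_iz_i-A\le A\Big(\frac m{k-en}-1\Big)\le\frac1{4200\,b^2}.$$
The last inequality holds for $m\le(1+c/b^2)k$ and $k\ge Cb^3$, with $c$ small and $C$ large.

Every such beam therefore loses at least $1/(4200\,b^2)$ in this turn. Lemma 6, applied with the largest allowed $m$, completes the proof. ∎

## B Beams of Fixed Width

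### B.1 Upper Bounds

**Lemma 4.** *Consider a single turn.*

*(i) For any set $E$ of utterances, some $(1,m)$-beam misses $E$ with probability at most $\mu(E^c)^m$.*

*(ii) If a score $Z$ and a real number $t$ satisfy $m\,\mathbb E(Z-t)_+\ge\mathbb E(t-Z)_+$, then some $(1,m)$-beam has expected score at least $t$.*

*Proof.* (i) Let $f(u)=\mu(E^c\mid u)$, and keep the extension $u_j$ with smallest $f$. Then
$$\mathbb E\big(\min_jf(u_j)\big)^m\le\mathbb E\prod_jf(u_j)=f(u)^m.$$
Iterate, and note that $f$ is the indicator of $E^c$ on complete utterances.

(ii) Let $\rho(y)=my_+-y_-$, where $y_-=(-y)_+$. Define the expectile $e(u)$ by $\mathbb E[\rho(Z-e(u))\mid u]=0$. Then $e(\varnothing)\ge t$, and $e=Z$ on complete utterances. Keep the extension with largest $e$. It suffices to show that $e$ does not decrease in expectation.

For a random extension $u'$ of $u$, put $D=e(u')-e(u)$. The slopes of $\rho$ lie in $[1,m]$, so $\mathbb E[\rho(Z-e(u))\mid u']\le\rho(D)$. Averaging gives $m\,\mathbb ED_+\ge\mathbb ED_-$.

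Let $q=\Pr[D\le0]$. Among $m$ independent copies of $D$, select the first positive one, or the last if none is positive. This shows that
$$\mathbb E\max_jD_j\ge\sum_{j=0}^{m-1}q^j\,\mathbb ED_+-q^{m-1}\mathbb ED_-\ge q^{m-1}\big(m\,\mathbb ED_+-\mathbb ED_-\big)\ge0.\qquad∎$$

The upper bounds in Theorem 2 follow from the next inequality, which holds for all integers $K\ge2$:
$$T_{b,\,bKk}\ge U_k-H\,K^{-K^{b-1}}.\tag{5}$$
As in Theorem 1(a), it suffices to lose at most $K^{-K^{b-1}}$ in each turn.

**Width one.** Take $t=\mathbb EM_k-1/K$. Then
$$Kk\,\mathbb E(X-t)_+\ge K\,\mathbb E(M_k-t)_+\ge1\ge\mathbb E(t-X)_+,$$
and Lemma 4(ii) applies.

**Width $b\ge2$.** For $1\le j\le b$, put
$$\pi_j=K^{-K^{j-1}},\qquad v_j=\min\{x:F(x)^k\ge\pi_j\}.$$
Run $b$ beams of width one side by side, each with $Kk$ draws. Let $Y$ be the best resulting score.

For $j<b$, beam $j$ targets $\{X\ge v_j\}$. By Lemma 4(i), it fails with probability at most $\pi_j^K=\pi_{j+1}$. For $v_{j+1}\le x<v_j$, this gives $\Pr[Y\le x]\le\pi_{j+1}\le F(x)^k$. For $x<v_b$, it gives $\Pr[Y\le x]\le\pi_b$. Hence
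$$\mathbb E\min(Y,v_1)\ge\mathbb E\min(M_k,v_1)-\pi_b.$$

The last beam uses the score $Z=(X-v_1)_+$. Let $M'=(M_k-v_1)_+$ and $t=\mathbb EM'$. Since $\Pr[M'=0]\ge1/K$,
$$Kk\,\mathbb E(Z-t)_+\ge K\,\mathbb E(M'-t)_+=K\,\mathbb E(t-M')_+\ge t\ge\mathbb E(t-Z)_+.$$
By Lemma 4(ii), $\mathbb E(Y-v_1)_+\ge\mathbb E(M_k-v_1)_+$. Adding the two bounds proves (5).

### B.2 Lower Bounds

**Width one.** We may assume $m\ge2$. In each turn, the first token is *pass* or *bet* with equal probability. After *bet*, the second token wins with probability $1/m$. Playing a bet fixes the return at one if it wins and at zero otherwise, and the remaining turns are irrelevant. Playing $H$ passes returns
$$r_0=1-(1-1/m)^m\le3/4.$$

A beam of width one commits to a bet before seeing the second token, so $T_{1,m}\le r_0$. The reranker can play a winning bet when one is available, and otherwise play a pass if it has one. All $H$ of its batches contain a pass except with probability at most $H2^{-k}$. Therefore
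$$U_k-T_{1,m}\ge\tfrac14\big(1-e^{-kH/(2m)}\big)-H2^{-k}.$$
For large $k$, a loss of at most $\varepsilon\le1/10$ forces $m=\Omega(kH/\varepsilon)$.

**Width $b\ge2$.** Fix $K\ge1$, suppose $m\le Kk$, and put $B=2(b+1)K$. Define
$$\beta_0=1/B,\qquad y_0=4B,\qquad y_i=4Be^{B\beta_{i-1}},\qquad \beta_i=\log(by_i)\quad(1\le i\le b).$$
The $\beta_i$ are increasing. Since $\beta_i=B\beta_{i-1}+\log(4bB)$, we have $\beta_b=O_b(K^{b-1}\log 2K)$.

The first token is a uniform type in $\{0,\dots,b\}$. Type $i$ succeeds with probability $p_i=(b+1)\beta_i/k$, which is at most $1/2$ for large $k$. A success scores $y_i+\dots+y_b$, and a failure scores zero. The expected best score of any batch is
$$\sum_{i=0}^by_i\Pr[\text{the batch contains a success of type at most }i].$$

Let $S=y_1+\dots+y_b$. Best-of-$k$ obtains at least $\sum_iy_i(1-e^{-\beta_i})\ge2+(S-1)=S+1$.

A beam must omit some type. If it omits type $0$, it obtains at most $S$. If it omits type $i\ge1$, it has no success of type at most $i$ with probability at least $(1-p_{i-1})^m\ge e^{-B\beta_{i-1}}$. It then obtains at most $y_0+S-y_ie^{-B\beta_{i-1}}=S$.

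All scores are at most $(b+1)y_b\le2e^{\beta_b}$. After normalization to $[0,1]$, the gap is at least $\frac12e^{-\beta_b}$. By Lemma 6, a loss of at most $\varepsilon\le1/10$ requires $\frac12e^{-\beta_b}\sqrt H\le9\varepsilon$. For large $H/\varepsilon$, this gives
$$K^{b-1}\log2K=\Omega_b\big(\log(H/\varepsilon)\big),$$
which completes the proof of Theorem 2. ∎

## C Technical Lemmas

**Lemma 5 (Sensitivity to the budget).** *For integers $1\le k'\le k$, every task satisfies $U_k-U_{k'}\le\frac12\sqrt H\,(k/k'-1)$.*

*Proof.* At each state, order the utterances by $Q^k$, breaking ties in a fixed way. Playing the highest of $j$ draws in this order is the same as playing the $\xi$-quantile of $\mu$, where $\xi$ has density $j\xi^{j-1}$ on $[0,1]$. The variables $\xi$ are independent across turns. This policy earns $U_k$ for $j=k$, and at most $U_{k'}$ for $j=k'$.

With $\alpha=k/k'-1$, the KL divergence of the density for $k'$ from the density for $k$ is $\alpha-\log(1+\alpha)\le\alpha^2/2$. By Pinsker's inequality, the two laws of $(\xi_1,\dots,\xi_H)$ are within total variation $\alpha\sqrt H/2$. The return lies in $[0,1]$ and has the same conditional law given these variables in both cases. ∎

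**Lemma 6 (From one turn to many).** *Suppose that, in a single turn with scores in $[0,1]$, the best $(b,m)$-beam has value $\tau$, and that $g=\mathbb EM_k-\tau>0$. Then there is an $H$-turn task with the same utterance length such that*
$$U_k-T_{b,m}\ge\tfrac19\min\{1,g\sqrt H\}.$$

*Proof.* Repeat the given turn $H$ times, and let $\sigma=\frac18\min\{H^{-1/2},(gH)^{-1}\}$. An account starts at $1/2$. Playing an utterance of score $Y$ adds $\sigma(Y-\tau)$ to it. The account is frozen once its distance from $1/2$ is at least $3/8$. The return is its final balance, which lies in $[0,1]$ because $\sigma\le1/8$.

Under every $(b,m)$-beam the balance is a supermartingale, so $T_{b,m}\le1/2$.

If the reranker always plays the highest score, the unfrozen walk has independent increments of mean $\sigma g$ and variance at most $\sigma^2/4$. Its total drift is at most $1/8$, so freezing requires the centered walk to reach $1/4$ in absolute value. By Kolmogorov's maximal inequality, this has probability at most $4H\sigma^2\le1/16$. Each turn is therefore active with probability at least $15/16$, and
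$$U_k\ge\frac12+\frac{15}{16}H\sigma g\ge\frac12+\frac19\min\{1,g\sqrt H\}.\qquad∎$$
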